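# A short proof of strong convergence of a hybrid algorithm for two nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, He and Cho proved that their hybrid algorithm converges in norm to the common fixed point nearest to the starting point. Their theorem concerns two nonexpansive self-mappings of a closed convex subset of a real Hilbert space, and assumes that a common fixed point exists and that the relaxation parameters stay away from 1. We give a short, self-contained proof under the same hypotheses. It uses no weak convergence, no subsequences and no demiclosedness principle. Its only lemma is the projection theorem with a bounded sequence in place of a point, and this lemma is proved in full.

**MSC:** 47H09; 47J25

**Keywords:** nonexpansive mapping; hybrid algorithm; asymptotic center; strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We call $T:C\to C$ *nonexpansive* when $\|Tx-Ty\|\le\|x-y\|$ for every $x,y\in C$. We write $\mathrm{Fix}(T)$ for its fixed point set, and $P_Kx$ for the unique point of a set $K$ nearest to $x$, when there is one.

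Hybrid algorithms approximate a fixed point by repeatedly projecting the starting point onto simple sets that contain all the fixed points. The construction goes back to Haugazeau [1]. It was developed by Solodov and Svaiter [2], Bauschke and Combettes [3], and Nakajo and Takahashi [4]. For two nonexpansive mappings $T,S:C\to C$ with a common fixed point, Dong, He and Cho [5] proposed the following version.

**Algorithm 1**

$$
\begin{cases}
x_0\in C,\\
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
z_n=\beta_n[\gamma_ny_n+(1-\gamma_n)x_n]+(1-\beta_n)Sy_n,\\
C_n=\{z\in C:\sigma\|z_n-z\|^2+(1-\sigma)\|y_n-z\|^2\le\|x_n-z\|^2\},\\
Q_n=\{z\in C:\langle x_n-z,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0
\end{cases}
$$

for $n\ge0$. Here $\sigma\in(0,1)$, $\gamma_n\in[0,1]$, and $\alpha_n,\beta_n\in[0,1-\delta]$ for a fixed $\delta\in(0,1]$.

Their main result [5, Theorem 4.1] is that $x_n\to P_{\mathrm{Fix}(T)\cap\mathrm{Fix}(S)}x_0$ in norm. We prove it by constructing the limit directly, as the minimizer over $C$ of $z\mapsto\limsup_n\|x_n-z\|^2$. This minimizer satisfies one Pythagorean inequality, and the sets $Q_n$ supply a second. Adding the two gives convergence and identifies the limit.

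## 2 Relation to the previous work

The proof in [5] rests on five lemmas, four of them quoted without proof. After showing that $x_n-Tx_n\to0$ and $x_n-Sx_n\to0$, it applies the demiclosedness principle [6] and a lemma of Martinez-Yanes and Xu [7]. Written out, that route needs the projection theorem and also:

- weak sequential compactness of bounded sets, and weak closedness of $C$;
- demiclosedness of $I-T$ and $I-S$;
- weak lower semicontinuity of the norm, and a passage from weak to norm convergence;
- closedness and convexity of the common fixed point set.

The abstract treatment in [3, Theorem 3.5], adapted to subsets in [8], also proceeds through weak cluster points. So does its recent stochastic extension [9, Theorem 3.1]. These frameworks cover more general operators than those considered here. Bauschke, Chen and Wang [10] avoid weak convergence by a Cauchy sequence argument, but for a different algorithm, in which all earlier constraints are retained. Their argument uses the nesting of the constraint sets, which Algorithm 1 does not impose.

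The proof below needs none of the four listed items. They are not traded for a harder tool: Lemma 3.1 has the same proof as the projection theorem, and contains that theorem, which is needed in any case to define the algorithm.

Several ingredients are due to others. The minimizer in Lemma 3.1 is the *asymptotic center* of Edelstein [11]. The lemma, and its use to produce fixed points, are classical (see also [6]). Minimizing a limiting distance and then testing the minimizer against an anchor point is an idea from Reich's work on resolvents [12]. Weak compactness has also been removed from the convergence proofs for Browder and Halpern iterations by proof mining [13]. Steps 1 and 2 of our proof condense the standard estimates of [4, 5]. The contribution is Step 3, which pairs the inequality for the asymptotic center with the inequality defining $Q_n$. We know of no earlier convergence proof for this hybrid method that does so.

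## 3 Preliminaries

For a bounded sequence $\{u_n\}$ in $H$, put

$$
r(z)=\limsup_{n\to\infty}\|u_n-z\|^2,\qquad z\in H.
$$

By the triangle inequality, $\sqrt r$ is $1$-Lipschitz, and $r$ is unchanged if $\{u_n\}$ is replaced by a sequence $\{v_n\}$ with $v_n-u_n\to0$. All limits of vectors in this paper are in norm.

**Lemma 3.1** *If $K\subset H$ is nonempty, closed and convex, then some $p\in K$ satisfies*

$$
r(p)+\|z-p\|^2\le r(z)\qquad\text{for all }z\in K. \tag{1}
$$

*Proof* Let $m=\inf_Kr$. For $a,b\in K$ and $0<t<1$, taking upper limits in the identity

$$
\|u_n-(1-t)a-tb\|^2+t(1-t)\|a-b\|^2=(1-t)\|u_n-a\|^2+t\|u_n-b\|^2
$$

gives

$$
m+t(1-t)\|a-b\|^2\le(1-t)r(a)+t\,r(b).
$$

With $t=\frac12$, this shows that a minimizing sequence for $r$ in $K$ is Cauchy. Its limit $p\in K$ has $r(p)=m$ by continuity. With $a=p$ and $b=z$, the same inequality reduces to $m+(1-t)\|z-p\|^2\le r(z)$. Let $t\to0$. □

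For a constant sequence $u_n=u$, the lemma says that $P_Ku$ exists and that

$$
\|P_Ku-u\|^2+\|P_Ku-z\|^2\le\|z-u\|^2\qquad\text{for all }z\in K. \tag{2}
$$

## 4 Main results

We prove the theorem for two mappings and then treat finite families.

**Theorem 4.1** ([5, Theorem 4.1]) *Let $C$ be a nonempty closed convex set in a real Hilbert space, and let $T,S:C\to C$ be nonexpansive with $F:=\mathrm{Fix}(T)\cap\mathrm{Fix}(S)\ne\emptyset$. Suppose that $\sigma\in(0,1)$, $\gamma_n\in[0,1]$, and $\alpha_n,\beta_n\in[0,1-\delta]$ for some $\delta\in(0,1]$. Then, for every $x_0\in C$, Algorithm 1 is well defined and $x_n\to P_Fx_0$ in norm.*

*Proof* Expanding the square of $z-x_0=(z-x_n)+(x_n-x_0)$ shows that

$$
Q_n=\{z\in C:\|x_n-x_0\|^2+\|x_n-z\|^2\le\|z-x_0\|^2\}. \tag{3}
$$

*Step 1: the iterates exist and $F\subset Q_n$.* We have $Q_0=C$. Suppose that $x_n\in C$ is defined and $F\subset Q_n$. For $z\in F$, the set $\{v\in C:\|v-z\|\le\|x_n-z\|\}$ is convex, contains $x_n$, and is mapped into itself by $T$ and $S$. It therefore contains $y_n$ and $z_n$, so $z\in C_n$.

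Thus $F\subset C_n\cap Q_n$. This intersection is closed and convex, because both defining inequalities are affine in $z$ once the terms $\|z\|^2$ cancel. Hence $x_{n+1}$ exists, and (2) and (3) give $F\subset C_n\cap Q_n\subset Q_{n+1}$.

*Step 2: $y_n-x_n$, $Tx_n-x_n$ and $Sy_n-x_n$ tend to $0$.* Since $\emptyset\neq F\subset Q_n$, the sequence $\{x_n\}$ is bounded by (3). Since $x_{n+1}\in C_n\cap Q_n$,

$$
\sigma\|z_n-x_{n+1}\|^2+(1-\sigma)\|y_n-x_{n+1}\|^2\le\|x_n-x_{n+1}\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2 .
$$

So $\|x_n-x_0\|$ is nondecreasing, hence convergent, and the right-hand side tends to $0$. The distances from $x_n$, $y_n$ and $z_n$ to $x_{n+1}$ therefore tend to $0$. It follows that

$$
\begin{aligned}
(1-\alpha_n)(Tx_n-x_n)&=y_n-x_n\to0,\\
(1-\beta_n)(Sy_n-x_n)&=(z_n-x_n)-\beta_n\gamma_n(y_n-x_n)\to0.
\end{aligned}
$$

The factors $1-\alpha_n$ and $1-\beta_n$ are at least $\delta$, which proves the claim.

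*Step 3: convergence.* Let $r(z)=\limsup_n\|x_n-z\|^2$, and take $p\in C$ from Lemma 3.1 with $K=C$. By Step 2, $r$ can be computed from any of the sequences $\{x_n\}$, $\{y_n\}$, $\{Tx_n\}$, $\{Sy_n\}$. Nonexpansiveness then gives

$$
r(Tp)=\limsup_n\|Tx_n-Tp\|^2\le r(p),\qquad r(Sp)=\limsup_n\|Sy_n-Sp\|^2\le r(p).
$$

By (1), $Tp=p=Sp$, that is, $p\in F$.

Now let $z\in F$. We have

$$
r(p)+\|p-x_0\|^2\le r(x_0),\qquad r(x_0)+r(z)\le\|z-x_0\|^2 .
$$

The first inequality is (1) at the point $x_0\in C$. The second is the upper limit of the inequality in (3), since $z\in Q_n$ for all $n$ and $\|x_n-x_0\|$ converges. Their sum is

$$
r(p)+r(z)\le\|z-x_0\|^2-\|p-x_0\|^2\qquad\text{for all }z\in F. \tag{4}
$$

Taking $z=p$ gives $r(p)=0$, so $x_n\to p$. Then $r(z)=\|p-z\|^2$, and (4) shows that every other point of $F$ is strictly farther from $x_0$ than $p$ is. Hence $p=P_Fx_0$. □

The choices $S=T$ and $\gamma_n=1$ give Corollaries 4.1 and 4.2 of [5], respectively. The same argument yields the following result, whose proof is omitted in [5].

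**Corollary 4.1** ([5, Corollary 4.3]) *Let $T_1,\dots,T_N:C\to C$ be nonexpansive with $F:=\bigcap_k\mathrm{Fix}(T_k)\neq\emptyset$. Let $\alpha_{n,k}\in[0,1-\delta]$ for some $\delta\in(0,1]$, and let $\sigma_1,\dots,\sigma_N$ be positive numbers with sum $1$. Starting from $x_0\in C$, and with $Q_n$ as in Algorithm 1, define*

$$
\begin{cases}
y_{n,0}=x_n,\\
y_{n,k}=\alpha_{n,k}y_{n,k-1}+(1-\alpha_{n,k})T_ky_{n,k-1},\quad 1\le k\le N,\\
C_n=\{z\in C:\sum_{k=1}^N\sigma_k\|y_{n,k}-z\|^2\le\|x_n-z\|^2\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}
$$

*Then $x_n\to P_Fx_0$ in norm.*

*Proof* The invariant convex set of Step 1 contains every $y_{n,k}$, so that step is unchanged. As in Step 2, $\|x_n-x_0\|$ converges and $y_{n,k}-x_n\to0$ for each $k$. Since

$$
\delta\|T_ky_{n,k-1}-y_{n,k-1}\|\le\|y_{n,k}-y_{n,k-1}\|\to0,
$$

the function $r$ of Step 3 can be computed from either $\{y_{n,k-1}\}_n$ or $\{T_ky_{n,k-1}\}_n$. Hence $r(T_kp)\le r(p)$ for each $k$, and $p\in F$ by (1). The derivation of (4) and the conclusion are as before. □

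## 5 Conclusions

The convergence theorem of Dong, He and Cho follows, under its original hypotheses, from elementary estimates and the single inequality (1). For a constant sequence, that inequality provides the projections and keeps the common fixed points inside $Q_n$. For the iterates, testing it at $Tp$ and $Sp$ shows that the asymptotic center $p$ is a common fixed point. Testing it at $x_0$ then gives norm convergence to the nearest one.
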